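# Entropic optimal transport is near-maximum-likelihood deconvolution over every class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigollet and Weed showed that, in Gaussian deconvolution, the entropic optimal transport projection of the data onto a class closed under domination is the maximum-likelihood estimator. We remove the assumption on the class and determine what this costs. For a $K$-subgaussian signal and noise level $\sigma$, the worst-case loss of average log-likelihood relative to the truth is of order $1/n$ if $K<\sigma$. It is polynomially larger if $K>\sigma$, and we find its exact order, logarithms included, in every dimension.

## 1. Introduction

Entropic penalization became popular in optimal transport for computational reasons [Cut13]. Rigollet and Weed [RW18] gave it a statistical meaning: for data observed in Gaussian noise, minimizing the entropic transport cost over a class $\mathcal P$ amounts to maximizing the likelihood (see also [VL25]). Their theorem requires $\mathcal P$ to be *closed under domination*, meaning that $Q\ll P\in\mathcal P$ implies $Q\in\mathcal P$. This excludes location families, mixtures with prescribed weights and most generative models. They also showed that the two estimators can differ without this assumption.

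Later work has approached general classes in several ways. Mena, Nejatbakhsh, Varol and Niles-Weed [MNVN20] removed the assumption in the population limit of a well-specified model (see also [Men26]). Reshetova, Chen and Özgür [RCO23] obtained finite-sample guarantees of order $n^{-1/2}$ for classes of generative models. Gonzalez and Mena [GM26] proved parametric rates for entropic transport with one finitely supported marginal and applied them to a two-component mixture.

This note compares the two estimators at finite sample size, for all classes simultaneously. The answer depends on the tails of the signal. If they are lighter than those of the noise, the projection onto any class containing the truth has total log-likelihood at least that of the truth minus $O(1)$. If they are heavier, the projection is still an approximate maximizer of the likelihood, with an error that is always $o(n^{-1/2})$. In this second regime, however, it can converge polynomially more slowly than the maximum-likelihood estimator over the same class. We prove matching upper and lower bounds in both regimes.

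## 2. Entropic optimal transport

Candidate distributions on $\mathbb R^d$ are assumed throughout to have finite second moments. We write $\mathcal M(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, $D$ for the Kullback–Leibler divergence, $d_W$ for the 2-Wasserstein distance, and $B_R$ for the closed ball of radius $R$ about the origin.

**Definition 1.** The *entropic optimal transport cost* is
$$W_{\sigma^2}(\mu,\nu)=\min_{\gamma\in\mathcal M(\mu,\nu)}\int\tfrac12\|x-y\|^2\,d\gamma+\sigma^2I(\gamma),\qquad I(\gamma)=D(\gamma\,\|\,\mu\otimes\nu).$$

For subgaussian measures, replacing a marginal by an empirical measure changes this cost by $O(n^{-1/2})$ in expectation [MN19]. The bias is $o(n^{-1/2})$ in that case and $O(1/n)$ for compactly supported measures [BGLN23, RS25]. Like [RS25], we exploit the curvature of the dual problem. On unbounded supports this curvature degenerates, and most of our work consists in measuring how fast it does so.

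## 3. Deconvolution

We observe $Y_i=X_i+Z_i$ for $i=1,\dots,n$, where $n\ge2$ and the variables $X_i\sim P^*$ and $Z_i\sim\mathcal N(0,\sigma^2I_d)$ are all independent. The $Y_i$ are almost surely distinct, and we assume that they are. Let $\varphi_\sigma$ be the noise density and put
$$U=\frac1n\sum_{i=1}^n\delta_{Y_i},\qquad q_P(y)=\int\varphi_\sigma(y-x)\,dP(x),\qquad \ell(P)=-\frac1n\sum_{i=1}^n\log q_P(Y_i).$$
A *maximum-likelihood estimator* (MLE) is a minimizer $\hat P$ of $\ell$ over $\mathcal P$. A *projection* is a minimizer $\tilde P$ of $W_{\sigma^2}(\cdot,U)$ over $\mathcal P$. We measure accuracy by $H^2(P,P^*)=\int(\sqrt{q_P}-\sqrt{q_{P^*}})^2$.

**Definition 2.** The law of $X$ is *$K$-subgaussian* if $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{K^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

For subgaussian $P^*$, the MLE over all distributions has risk $O((\log n)^{d+1}/n)$, whatever the value of $K$ [SG20]. This was recently sharpened to $O((\log n)^d/n)$ [WL26].

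Given $P$, let $d\pi_i(x)=\varphi_\sigma(Y_i-x)\,dP(x)/q_P(Y_i)$ be the posterior at $Y_i$, and let $TP=\frac1n\sum_i\pi_i$ be the EM update of $P$. Since $TP\ll P$, a class closed under domination is stable under $T$.

## 4. Entropic optimal transport is near-maximum-likelihood deconvolution

Define
$$\alpha=\frac{(\sigma^2+K^2)^2}{2(\sigma^4+K^4)},\qquad \zeta=\alpha-\frac12+\frac{(d-1)(1-\alpha)}2,\qquad
\rho_n=\begin{cases}1/n,&K<\sigma,\\ (\log n)^{d+1}/n,&K=\sigma,\\ n^{-\alpha}(\log n)^{\zeta},&K>\sigma.\end{cases}$$
For $K>\sigma$ we have $1/2<\alpha<1$ and $\zeta>0$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $K/\sigma$.

**Theorem 1.** *Let $\mathcal P$ be any class of distributions and let $\tilde P$ be any projection onto it.*

*(a) For any data, if an MLE $\hat P$ satisfies $T\hat P\in\mathcal P$, then $\hat P$ is a projection and $\tilde P$ is an MLE.*

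*Now let $P^*$ be $K$-subgaussian. There are random variables $G,\Delta\ge0$, not depending on $\mathcal P$, with*
$$\mathbb EG\le C\rho_n,\qquad \mathbb E\Delta\le C\Big(\rho_n+\frac{(\log n)^{d+1}}n\Big),$$
*for which the following statements hold.*

*(b) With no assumption on $\mathcal P$,*
$$\max\Big\{\ell(\tilde P)-\inf_{\mathcal P}\ell,\ H^2(\tilde P,P^*)\Big\}\le\Delta+\frac1{\sigma^2}\inf_{P\in\mathcal P}d_W^2(P,P^*).$$

*(c) If $P^*\in\mathcal P$, then $\ell(\tilde P)\le\ell(P^*)+G$.*

Part (a) contains the theorem of [RW18] and is implicit in their proof. The new content is in (b) and (c). Section 5 shows that $\rho_n$ is the exact worst-case order in (c) for every $K\ne\sigma$, and in (b) for $K>\sigma$. We do not claim that the power of the logarithm at $K=\sigma$ is optimal. An approximation term like the one in (b) appears at the population level in [RCO23].

Part (c) transfers the usual theory of the MLE to the projection. Suppose that, with probability at least $1-\delta$, every $P\in\mathcal P$ with $H(P,P^*)\ge\epsilon$ satisfies $\ell(P)-\ell(P^*)\ge c\epsilon^2$. This is the form taken by the inequalities of [WS95]. Markov's inequality then gives
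$$\mathbb P\big(H(\tilde P,P^*)\ge\epsilon\big)\le\delta+C\rho_n/\epsilon^2 .$$
For $K<\sigma$, even parametric rates therefore carry over with no logarithmic loss.

The threshold $K=\sigma$ and the exponent $\alpha$ were found by Block, Jia, Polyanskiy and Rakhlin [BJPR22] in a different problem, the convergence of the Gaussian-smoothed empirical measure in $d_W^2$. They obtained the exponent in dimension one, up to factors $n^{o(1)}$. We borrow two ideas from that work and from [GGNP20]: controlling $\chi^2$-information when the signal is light-tailed, and using rare, distant mass for lower bounds.

**Proof.** After translating and rescaling, we may assume that $\sigma=1$ and that $P^*$ is centered. Write $\varphi=\varphi_1$, $\kappa=K^{-2}$ and $L=\log n$. Put
$$S(P)=W_1(P,U)+\tfrac d2\log2\pi,$$
where $W_1$ is the cost of Definition 1 with $\sigma^2=1$. Let $\ell_0$ be the infimum of $\ell$ over all distributions. By Lemma 1, $S\ge\ell$.

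*Step 1: reduction to a single distribution.* Under the assumption of (a), Lemma 1 gives
$$\ell(\hat P)\le\ell(T\hat P)\le S(T\hat P)\le\ell(\hat P)-D(T\hat P\|\hat P).$$
Hence $T\hat P=\hat P$, and $S(\hat P)=\ell(\hat P)\le\ell(\tilde P)\le S(\tilde P)\le S(\hat P)$. This proves (a).

Next define
$$G=S(P^*)-\ell(P^*),\qquad \Xi=\sup_P\big\{\ell(P^*)-\ell(P)+H^2(P,P^*)\big\},\qquad \Delta=2G+3\Xi,$$
where the supremum is over all distributions. If $P^*\in\mathcal P$, then $\ell(\tilde P)\le S(\tilde P)\le S(P^*)$, which is (c). In general $S(P^*)-\ell_0\le G+\Xi$, so Lemma 2 gives
$$\ell(\tilde P)-\ell_0\le S(\tilde P)-\ell_0\le2(G+\Xi)+\inf_{P\in\mathcal P}d_W^2(P,P^*).$$
Since $H^2(\tilde P,P^*)\le\Xi+\ell(\tilde P)-\ell_0$, this proves (b). Lemma 3 bounds $\mathbb E\Xi$, so it remains to show that
$$\mathbb EG\le C\rho_n.\tag{1}$$

In the rest of the proof, $P=P^*$, $q=q_{P^*}$ and $X\sim P$. The independent coupling gives $G\le\mathbb E\|X\|^2+\frac1n\sum_i\|Y_i\|^2$. Thus $\mathbb EG^2\le C$, and we may assume that $n$ is large.

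*Step 2: the dual bound.* Let $\Phi(u)=e^u-1-u$ and
$$\omega=\frac1n\sum_{i=1}^n\frac{\delta_{Y_i}}{q(Y_i)},\qquad s(x)=1-\int\varphi(y-x)\,d\omega(y).$$
The mean of $\omega$ is Lebesgue measure. Also $\int s\,dP=0$ and $\mathbb E|s(x)|\le2$. Lemma 1 provides a function $f$ on $\mathbb R^d$ and a function $b$ on the sample such that
$$G\le\int fs\,dP-J,\qquad J=\int F\,d\omega,\qquad F(y)=\int\Phi\big(f(x)-b(y)\big)\varphi(y-x)\,dP(x).$$

Fix $R=C_0\sqrt L$, with $C_0\ge2$ so large that $\|X\|$ and $\|Y_1\|$ each exceed $R$ with probability at most $n^{-10}$. Put $\eta=C_1L^{d/2+1}/n$, and partition $\mathbb R^d$ into cubes of diameter $1/(4R)$. Let $\mathcal E$ be the event that:

- $\max_i\|Y_i\|\le R$ and $\frac1n\sum_i(1+\|Y_i\|)^{10}\le C$;
- $\omega(V)\ge\frac12\mathrm{Leb}(V)$ for every cube $V\subset B_{2R}$ of the partition on which $q\ge\eta$.

For such a cube, $n\eta\,\omega(V)$ is a sum of independent $[0,1]$-valued variables, and its mean is $n\eta\,\mathrm{Leb}(V)\ge cC_1L$. There are at most $CL^d$ of these cubes. For $C_1$ large, Chernoff's bound therefore controls the second condition. A union bound and the Marcinkiewicz–Zygmund inequality of order 16 control the first. We obtain $\mathbb P(\mathcal E^c)\le Cn^{-8}$, so $\mathbb E[G1_{\mathcal E^c}]\le Cn^{-4}$.

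We now work on $\mathcal E$, where Lemma 1 gives $|f(x)|\le\|x\|^2/2+R\|x\|$. In particular $|f|\le CL$ on $B_R$. For any random $a$ with $|a|\le CL$, the complement of $B_R$ contributes at most $Cn^{-4}$ to $\mathbb E[1_{\mathcal E}\int(f-a)s\,dP]$. It therefore suffices to prove $\mathbb E[G'1_{\mathcal E}]\le C\rho_n$ for one such $a$, where
$$G'=\int_{B_R}(f-a)s\,dP-J.$$

We record two tools. For $y_0,x\in B_R$ and real $j$ with $|j|\le\|x\|/2$, consider the slab
$$\Gamma(y_0,x,j)=\{y_0+z:\ \|z\|\le1,\ |\langle z,x\rangle-j|\le1\}.$$
When $x=0$ this is a unit ball. The smaller slab defined by $\|z\|\le3/4$ and $|\langle z,x\rangle-j|\le1/2$ has volume at least $c/(1+\|x\|)$, and every cube that meets it lies in $\Gamma(y_0,x,j)$. Hence
$$q\ge\eta\ \text{ on }\Gamma(y_0,x,j)\quad\Longrightarrow\quad\omega\big(\Gamma(y_0,x,j)\big)\ge\frac c{1+\|x\|}.\tag{2}$$

Next, let $\Lambda(u)=\sqrt{1+u^2}-1$. This function is even and convex, and it satisfies
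$$\tfrac13\min(u^2,|u|)\le\Lambda(u)\le C\Phi(u),\qquad \Lambda(u+v)\le2\Lambda(u)+2\Lambda(v).$$
By Jensen's inequality, if $\bar f$ is the average of $f$ under a finite measure $\mu$, then
$$\int\Lambda(f-\bar f)\,d\mu\le C\int\Phi(f-b)\,d\mu\qquad\text{for all }b\in\mathbb R.\tag{3}$$

*Step 3: the case $K\le1$.* Let $d\mu=e^{-\|x\|^2}dP$, and let $a$ be the $\mu$-average of $f$, so that $|a|\le CR$. For $y\in B_1$ we have $\varphi(y-x)\ge ce^{-\|x\|^2}$ and $q(y)\ge c$. Thus (2) and (3) give $\int\Lambda(f-a)\,d\mu\le CJ$.

Lemma 4(iii) provides measures $\nu_y$ of mass at least $c$ such that $\varphi(y)\nu_y\le\varphi(y-\cdot)P$ and $\nu_y\le(1+\|y\|)^{10}\mu$. Integrating the inequality $\Lambda(b(y)-a)\le2\Lambda(f-b(y))+2\Lambda(f-a)$ against $\varphi(y)\nu_y$ yields
$$\varphi(y)\Lambda(b(y)-a)\le CF(y)+C\varphi(y)(1+\|y\|)^{10}J.$$
Since $\varphi\le Cq$ by Lemma 4(i), the definition of $\mathcal E$ gives
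$$\int\varphi(y)\Lambda(b(y)-a)\,d\omega(y)\le CJ.\tag{4}$$

Set $\theta(x,y)=e^{\langle x,y\rangle-\|y\|^2/2}$. Subgaussianity gives $\int\theta(x,y)\,dP(x)\le1$. On $\Gamma(x,x,0)$ we have
$$\varphi(y-x)\ge c,\qquad\theta(x,y)\varphi(y)\ge c,\qquad q(y)\ge ce^{-\|x\|^2/2}.$$
Define $r\le R$ by $e^{-r^2/2}=C_2\eta$, with $C_2$ large. For $\|x\|\le r$, (2) applies and gives
$$\frac{\Lambda(f(x)-a)}{1+\|x\|}\le C\int\Big[\Lambda\big(f(x)-b(y)\big)\varphi(y-x)+\theta(x,y)\varphi(y)\Lambda\big(b(y)-a\big)\Big]d\omega(y).$$
Integrating in $x$ and using (4), we obtain the weighted Poincaré inequality
$$J\ge\int_{B_r}w\,\Lambda(f-a)\,dP,\qquad w(x)=\frac c{1+\|x\|}.$$

Let $|u|\le CL$ and $k\in[2,3]$. If $|s|\le w/3$, then $|us|-w\Lambda(u)\le s^2/w$. Otherwise $|us|\le CL|s|^k/w^{k-1}$. Therefore
$$G'\le\int_{B_r}\Big(\frac{s^2}w+CL\frac{|s|^k}{w^{k-1}}\Big)dP+CL\int_{B_R\setminus B_r}|s|\,dP.\tag{5}$$
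By Lemma 4(ii), $P(B_r^c)\le CL^{(d-1)/2}\eta^\kappa$.

If $K<1$, take $k=m>2$ as in Lemma 5(ii). The right side of (5) then has expectation at most
$$C/n+CLn^{-m/2}+CL^Cn^{-\kappa}\le C/n.$$

If $K=1$, take $k=2$. Lemma 5(i), applied to unit cubes, gives $\mathbb E\int_{B_R}s^2\,dP\le CL^{d/2}/n$. The first integral in (5) then has expectation at most $CL^{(d+3)/2}/n$. By Cauchy–Schwarz, the second term has expectation at most $CL^{(3d+5)/4}/n$. Both bounds are at most $CL^{d+1}/n$.

*Step 4: the case $K>1$.* Now $\kappa<1$. Put $\tau=(1+\kappa)/2$ and $\beta=\tau^2/\kappa>1$. Then
$$\tau^2-\kappa=(1-\tau)^2=(\beta-1)\kappa,\qquad \beta(2\alpha-1)=\alpha,\qquad \frac1{2\alpha}+\frac1{2\beta}=1.$$
Fix $\varepsilon>0$ with $(C_0+2+\beta)\varepsilon<1-\alpha$. Partition $B_R$ into $N\le C$ cells of diameter at most $\varepsilon\sqrt L$, one of which is $A_0=B_{\varepsilon\sqrt L/2}$. For a cell $A$, write $p_A=P(A)$. Call $A$ *heavy* if $p_A>n^{1-2\alpha-\varepsilon}$, and in that case let $f_A$ be the $P$-average of $f$ on $A$. The cell $A_0$ is heavy, and we take $a=f_{A_0}$.

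Let $A$ be heavy. For $x\in A$ and $y$ in the unit ball about a point of $A$, we have $\varphi(y-x)\ge cn^{-2\varepsilon^2}$. Hence $q(y)\ge cp_An^{-2\varepsilon^2}\ge\eta$ on that ball. From (2), (3) and $|f-f_A|\le CL$ we get
$$\int_A(f-f_A)^2\,dP\le CLn^{2\varepsilon^2}J\le n^\varepsilon J.\tag{6}$$

The rate is determined by the differences between cells. Put $\lambda=L^{-1/2-(d-1)(\beta-1)/2}$. We claim that, for each heavy $A\ne A_0$, the number $u=f_A-a$ satisfies
$$p_Au^2\le n^{(C_0+2)\varepsilon}J\qquad\text{or}\qquad\lambda p_A^\beta|u|^{2\beta}\le CJ.\tag{7}$$

Suppose that the first inequality fails, and put $t=|u|/4>0$. Define $r$ by $e^{-\kappa r^2/2}=c_1p_AL^{-(d-1)/2}$. For $c_1$ small, Lemma 4(ii) gives $P(B_r^c)\le p_A/4$. Let
$$A'=\{x\in A\cap B_r:|f(x)-f_A|\le t\},\qquad A_0'=\{x\in A_0:|f(x)-a|\le t\}.$$
By (6) and Chebyshev's inequality, $P(A')\ge p_A/2$ and $P(A_0\setminus A_0')\le16n^{-(C_0+1)\varepsilon}$.

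Let $\|y\|\le2R$. Since $P$ is centered, $\|\mathbb E[X1_{A_0}(X)]\|\le CP(A_0^c)^{1/2}=o(1/R)$. Jensen's inequality then gives $\int_{A_0}e^{\langle x,y\rangle-\|x\|^2/2}\,dP(x)\ge c$. The integrand is at most $n^{C_0\varepsilon}$, so removing $A_0\setminus A_0'$ changes the integral by at most $16n^{-\varepsilon}$. Thus
$$\int_{A_0'}\varphi(y-x)\,dP(x)\ge c\varphi(y).\tag{8}$$

This time set $\theta(x,y)=\exp\big(\kappa\langle x,y\rangle/\tau-\kappa\|y\|^2/(2\tau^2)\big)$. Again $\int\theta(x,y)\,dP(x)\le1$, so
$$2J\ge\int_{A'}\int\Big[\Phi\big(f(x)-b(y)\big)\varphi(y-x)+\theta(x,y)F(y)\Big]d\omega(y)\,dP(x).\tag{9}$$
We restrict the inner integral to $\Gamma=\Gamma(\tau x,x,j)$, where
$$j=-\operatorname{sign}(u)\,\frac{2\beta}{1-\tau}\log(1+t).$$
This value is admissible because $|j|\le C\log L$, while $\|x\|\ge\varepsilon\sqrt L/2$.

Put $g=e^{-(1-\tau)^2r^2/2}$. Writing $y=\tau x+z$ and expanding the squares shows that, for $x\in A'$ and $y\in\Gamma$,
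$$\varphi(y-x)\ge cg\,e^{(1-\tau)j},\qquad\theta(x,y)\varphi(y)\ge cg\,e^{-\tau j}.$$
Likewise,
$$q(y)\ge c\varphi(y)\ge ce^{-\tau^2r^2/2-|j|}\ge L^{-C}p_A^\beta\ge L^{-C}n^{-\alpha-\beta\varepsilon}\ge\eta.$$
By (2), $\omega(\Gamma)\ge c/\sqrt L$.

Suppose that $u>0$. Then $f\ge a+3t$ on $A'$ and $f\le a+t$ on $A_0'$. If $b(y)\le a+2t$, then $\Phi(f(x)-b(y))\ge\Phi(t)$. If $b(y)>a+2t$, then (8) gives $F(y)\ge c\varphi(y)\Phi(-t)$. The bracket in (9) is therefore at least
$$cg\min\{e^{(1-\tau)j}\Phi(t),\ e^{-\tau j}\Phi(-t)\}.$$
If $u<0$, comparing $b(y)$ with $a-2t$ gives in the same way the lower bound
$$cg\min\{e^{(1-\tau)j}\Phi(-t),\ e^{-\tau j}\Phi(t)\}.$$

Recall that $\tau>1-\tau$. In both cases, the factor multiplying $\Phi(-t)$ is at least $(1+t)^{2\beta}$, and the factor multiplying $\Phi(t)$ is at least $(1+t)^{-2\beta/(1-\tau)}$. Now $\Phi(-t)\ge ct^2/(1+t)$ and $\Phi(t)\ge ct^2e^{t/2}$, so the bracket is at least $cg\,t^{2\beta}$. Hence (9) gives
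$$J\ge cp_AL^{-1/2}g\,|u|^{2\beta}\ge c\lambda p_A^\beta|u|^{2\beta},$$
which proves (7).

To finish, let $\xi_A=\int_As\,dP=p_A-\frac1n\sum_i\pi_i(A)$. Since $\pi_i(A)\in[0,1]$ has mean $p_A$, we have $\mathbb E\xi_A^2\le p_A/n$. Decompose
$$G'\le CL\sum_{A\text{ not heavy}}\int_A|s|\,dP+\sum_{A\text{ heavy}}\Big[\int_A(f-f_A)s\,dP-\frac J{2N}\Big]+\sum_{A\ne A_0\text{ heavy}}\Big[(f_A-a)\xi_A-\frac J{2N}\Big].$$

Lemma 5(i) gives $\mathbb E\int_As^2\,dP\le n^{\varepsilon^2-1}$. By Cauchy–Schwarz, the first sum contributes at most $CLn^{-\alpha-(\varepsilon-\varepsilon^2)/2}$ in expectation. By (6), each term of the second sum is at most $Cn^\varepsilon\int_As^2\,dP$, which has expectation at most $Cn^{2\varepsilon-1}$. Both contributions are $o(n^{-\alpha})$.

By (7) and Young's inequality, each term of the third sum is at most
$$Cn^{(C_0+2)\varepsilon}\,\frac{\xi_A^2}{p_A}+C\,\frac{|\xi_A|^{2\alpha}}{(\lambda p_A^\beta)^{2\alpha-1}}.$$
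The first term has expectation $o(n^{-\alpha})$. In the second, $\mathbb E|\xi_A|^{2\alpha}\le(p_A/n)^\alpha$, and the powers of $p_A$ cancel. What remains is $Cn^{-\alpha}\lambda^{-(2\alpha-1)}=Cn^{-\alpha}L^\zeta$. This proves (1). ∎

## 5. Extensions

### 5.1 Matching lower bounds

We keep the normalization $\sigma=1$. The first example shows that, above the threshold, the projection can be polynomially worse than the MLE in a well-specified model. As is usual for worst-case bounds, the example depends on $n$.

**Proposition 1.** *Let $K>1$. For all large $n$, there are a $K$-subgaussian $P^*$ and a class $\mathcal P\ni P^*$, onto which projections always exist, with the following property. With probability at least $0.9$, the unique MLE is $P^*$, while every projection satisfies*
$$\ell(\tilde P)-\ell(P^*)\ge c\rho_n\qquad\text{and}\qquad H^2(\tilde P,P^*)\ge c\rho_n.$$

**Proof.** Let $\upsilon$ be the uniform distribution on the sphere $\mathbb S$ of radius $r$ about the origin. With $\tau=(1+\kappa)/2$ as before, put
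$$P^*=(1-p)\delta_0+p\upsilon,\qquad p=c_0r^{d-1}e^{-\kappa r^2/2},\qquad\gamma=r^{d-2}e^{-\tau^2r^2/2}.$$
Take $r$ to be the large solution of $n=p/\gamma^2=c_0r^{3-d}e^{(1+\kappa^2)r^2/4}$. Then $r^2\asymp L$ and
$$\gamma\asymp n^{-\alpha}r^{d-2+\alpha(3-d)}\asymp\rho_n.$$

We first check subgaussianity. With $h$ as in (10) below, $\mathbb Ee^{\langle v,X\rangle}=1+p\,(h(r\|v\|)-1)$. The function $h$ is an even power series with nonnegative coefficients. For $\|v\|\le1$ and $r$ large, this gives
$$p\,(h(r\|v\|)-1)\le pe^r\|v\|^2\le K^2\|v\|^2/2.$$
For $\|v\|\ge1$, we have $r/\|v\|\le K^2+|r-K^2\|v\||$, so (10) gives
$$p\,h(r\|v\|)\le Cc_0\Big(\frac r{\|v\|}\Big)^{(d-1)/2}e^{-\kappa(r-K^2\|v\|)^2/2}\,e^{K^2\|v\|^2/2}\le Cc_0e^{K^2\|v\|^2/2}.$$
Thus $P^*$ is $K$-subgaussian once $Cc_0\le1-e^{-K^2/2}$.

Next we bound $G$ from below. Let $a_i=\pi_i(\mathbb S)$ and $\xi=p-\frac1n\sum_ia_i$. Splitting the integral at $\|y\|=\tau r$ gives
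$$\mathbb Ea_1(1-a_1)\le\int\min(\varphi,pq_\upsilon)\le\mathbb P(\|Z_1\|>\tau r)+p\,\mathbb P\big(\langle Z_1,e_1\rangle\le-(1-\tau)r\big)\le C\gamma.$$
Since $\gamma=o(p)$, we have $\operatorname{Var}(a_1)\sim p$ and $np\to\infty$. By Lindeberg's theorem, $\xi/\gamma$ is asymptotically standard normal. Together with Markov's inequality, this shows that with probability at least $0.95$,
$$|\xi|\ge c\gamma\qquad\text{and}\qquad\frac1n\sum_ia_i(1-a_i)\le C\gamma.$$
Apply Lemma 1(ii) to $u1_{\mathbb S}$ with $|u|\le1$, and use $e^v\le1+v+v^2$ for $|v|\le1$. This gives
$$G\ge u\xi-\frac{u^2}n\sum_ia_i(1-a_i).$$
Taking $u$ to be a small constant with the sign of $\xi$, we get $G\ge2c_2\gamma$ on this event, for some $c_2>0$.

Let $x_0=\sqrt{c_2\gamma}\,e_1$. Let $\mathcal P'$ consist of the distributions on $\{x_0\}\cup(x_0+\mathbb S)$ with mass at least $1/2$ at $x_0$, and put $\mathcal P=\{P^*\}\cup\mathcal P'$. This class is $d_W$-compact and $S$ is continuous by Lemma 2, so projections exist.

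With probability at least $1-2p$, the translate $P'$ of $TP^*$ by $x_0$ belongs to $\mathcal P'$. Lemmas 1 and 2 give
$$S(P')-\ell_0\le2\big(S(TP^*)-\ell_0\big)+\|x_0\|^2\le2\Xi+c_2\gamma.$$
On the other hand, $S(P^*)-\ell_0\ge G\ge2c_2\gamma$. Since $\Xi/\gamma\to0$ in probability by Lemma 3, all projections lie in $\mathcal P'$ with probability at least $0.95-o(1)$.

Finally, let $\psi(y)=\operatorname{sign}(y_1)1_{B_1}(y)$. By symmetry $\int\psi q_{P^*}=0$. For $P\in\mathcal P'$,
$$\int\psi q_P\ge c\|x_0\|-Ce^{-(r-2)^2/2}\ge c\sqrt\gamma.$$
As $\|q_P-q_{P^*}\|_1\le2H(P,P^*)$, every $P\in\mathcal P'$ satisfies $H^2(P,P^*)\ge c\gamma$. By the definition of $\Xi$, it also satisfies $\ell(P)-\ell(P^*)\ge c\gamma-\Xi$. Using $\Xi/\gamma\to0$ once more completes the proof. ∎

Below the threshold, a class with two elements suffices.

**Proposition 2.** *Let $K>0$ and $P^*=\frac12(\delta_{Ke_1}+\delta_{-Ke_1})$, and let $P_1$ be the translate of $P^*$ by $e_1/\sqrt n$. For large $n$, with probability at least $c$, the projection onto $\{P^*,P_1\}$ is $P_1$ and $\ell(P_1)-\ell(P^*)\ge1/n$.*

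**Proof.** Let $y_i$ be the first coordinate of $Y_i$, and put
$$N_1=n^{-1/2}\sum_iy_i,\qquad N_2=n^{-1/2}\sum_i\big(y_i-K\tanh(Ky_i)\big).$$
Translation preserves mutual information, so $n(S(P_1)-S(P^*))=\frac12-N_1$. Taylor's formula for $y^2/2-\log\cosh(Ky)$ gives $n(\ell(P_1)-\ell(P^*))\ge-N_2-K^2/2$. The pair $(N_1,N_2)$ has a nondegenerate Gaussian limit. Hence $N_1>1/2$ and $N_2<-1-K^2/2$ hold together with probability bounded away from zero. ∎

For $K<1$, the logarithm in the likelihood bound of Theorem 1(b) arises only from bounding the likelihood ratio statistic $\ell(P^*)-\ell_0$, and this statistic cannot be removed. To see this, let $\mathcal P$ consist of $P^*$ and all distributions with second moment at least $M$. Adding a small, distant atom barely changes $\ell$, so $\inf_{\mathcal P}\ell=\ell_0$. For any given data, $P^*$ is the only projection once $M$ is large. Combining this with (c) gives
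$$\ell(P^*)-\ell_0\ \le\ \sup_{\mathcal P\ni P^*}\Big(\ell(\tilde P)-\inf_{\mathcal P}\ell\Big)\ \le\ \ell(P^*)-\ell_0+G,$$
and the two sides differ by $O(1/n)$ in expectation.

### 5.2 Bias of the entropic cost

Let $Q^*$ be the law of $Y_1$ and $\gamma^*$ the law of $(X_1,Y_1)$. For $\gamma\in\mathcal M(P^*,Q^*)$, the objective in Definition 1 equals
$$D(\gamma\|\gamma^*)+\mathbb E\ell(P^*)-\tfrac d2\log2\pi.$$
It is minimized at $\gamma^*$, as observed in [MNVN20]. Restoring $\sigma$, we get
$$\mathbb EW_{\sigma^2}(P^*,U)-W_{\sigma^2}(P^*,Q^*)=\sigma^2\,\mathbb EG.$$
By (1), Theorem 1(c) and Propositions 1 and 2, the supremum of this bias over $K$-subgaussian $P^*$ has exact order $\sigma^2\rho_n$ whenever $K\ne\sigma$. In particular, the $O(1/n)$ bound of [BGLN23, RS25] does not hold uniformly over subgaussian marginals.

## 6. Additional lemmas

Throughout this section $\sigma=1$. The first lemma collects standard consequences of the Gibbs variational principle and of duality; compare [RW18, MN19, MNVN20].

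**Lemma 1.** *Let $P$ be any distribution, with posteriors $\pi_i$.*

*(i) $S(P)\ge\ell(P)$ and $S(TP)\le\ell(P)-D(TP\|P)$.*

*(ii) For bounded measurable $g$, $\;S(P)-\ell(P)\ge\int g\,dP-\frac1n\sum_i\log\int e^g\,d\pi_i$.*

*(iii) There are numbers $b_i=b(Y_i)$ and a function $f$ with $|f(x)|\le\|x\|^2/2+\|x\|\max_i\|Y_i\|$ such that*
$$S(P)-\ell(P)\le\int f\,d(P-TP)-\frac1n\sum_i\int\Phi(f-b_i)\,d\pi_i.$$

**Proof.** For a distribution $Q$,
$$D(Q\|\pi_i)=D(Q\|P)-\int\log\varphi(Y_i-x)\,dQ(x)+\log q_P(Y_i).$$
The couplings of $P$ and $U$ are the measures $\frac1n\sum_iQ_i\otimes\delta_{Y_i}$ with $\frac1n\sum_iQ_i=P$. Their mutual information is $\frac1n\sum_iD(Q_i\|P)$. Hence
$$S(P)-\ell(P)=\min\Big\{\frac1n\sum_iD(Q_i\|\pi_i):\ \frac1n\sum_iQ_i=P\Big\}.$$
This gives $S\ge\ell$. It also gives (ii), because $D(Q_i\|\pi_i)\ge\int g\,dQ_i-\log\int e^g\,d\pi_i$. The coupling $\frac1n\sum_i\pi_i\otimes\delta_{Y_i}$ of $TP$ and $U$ has mutual information $\frac1n\sum_iD(\pi_i\|P)-D(TP\|P)$. The first display with $Q=\pi_i$ then gives the rest of (i).

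For (iii), let $r_i(x)=\varphi(Y_i-x)/q_P(Y_i)$, and for $b\in\mathbb R^n$ put $f_b=-\log\big(\frac1n\sum_ie^{-b_i}r_i\big)$. The function $b\mapsto\frac1n\sum_ib_i-\int f_b\,dP$ is differentiable and is unchanged when a constant is added to all the $b_i$. It is coercive on $\{\min_ib_i=0\}$, because $\log r_i\in L^1(P)$. Take a minimizer $b$, normalized so that $f=f_b$ vanishes at the origin. The function $f(x)-\|x\|^2/2$ is $\max_i\|Y_i\|$-Lipschitz, which gives the growth bound.

The first-order conditions say that the measures $Q_i=e^{f-b_i}\pi_i$ have mass one. Their average is $P$, so $S(P)-\ell(P)\le\int f\,dP-\frac1n\sum_ib_i$. Finally, $\int\Phi(f-b_i)\,d\pi_i=b_i-\int f\,d\pi_i$. ∎

**Lemma 2.** *The map $P\mapsto\sqrt{S(P)-\ell_0}$ is $2^{-1/2}$-Lipschitz for $d_W$. In particular,*
$$S(P')-\ell_0\le2(S(P)-\ell_0)+d_W^2(P,P').$$

**Proof.** Let $(X,Y)$ be an optimal coupling for $S(P)$. Let $(X,X')$ be optimal for $\delta=d_W(P,P')$, with $X'$ independent of $Y$ given $X$. For real $t$, let $P_t$ be the law of $X+t(X'-X)$. By the data-processing inequality,
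$$0\le S(P_t)-\ell_0\le S(P)-\ell_0+t\,\mathbb E\langle X'-X,X-Y\rangle+t^2\delta^2/2.$$
The quadratic on the right is nonnegative for all $t$, so $\mathbb E\langle X'-X,X-Y\rangle\le\delta\sqrt{2(S(P)-\ell_0)}$. Now take $t=1$. ∎

In the remaining lemmas, $P^*$ is centered and $K$-subgaussian, $X\sim P^*$ and $q=q_{P^*}$. The next argument is the classical one of [WS95, GV01, SG20].

**Lemma 3.** $\mathbb E\Xi\le CL^{d+1}/n$.

**Proof.** Take $R$ as in Step 2 and put $R'=R+\sqrt{6L}$. On $B_R$, the mass of any $P$ outside $B_{R'}$ contributes at most $n^{-3}$ to $q_P$. For $y\in B_R$ and $x\in B_{R'}$, Taylor's formula approximates $\varphi(y-x)$ within $n^{-3}$ by a polynomial of degree at most $CL$.

By Carathéodory's theorem, the restriction of $P$ to $B_{R'}$ shares its moments up to this degree with a measure carried by at most $CL^d$ points of $B_{R'}$. Round these points and their weights to a grid of mesh $n^{-4}$, and add $Cn^{-3}$ to the resulting mixture. This produces a finite family $\mathcal F$ of functions supported on $B_R$, with $\log|\mathcal F|\le CL^{d+1}$, such that each $P$ has some $g\in\mathcal F$ with $q_P\le g\le q_P+Cn^{-3}$ on $B_R$. For this $g$,
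$$m_g:=\int\sqrt{gq}\le1-\tfrac12H^2(P,P^*)+C/n.$$

The variable $M=\sum_{g\in\mathcal F}m_g^{-n}\prod_i\sqrt{g(Y_i)/q(Y_i)}$ has mean $|\mathcal F|$. If all the $Y_i$ lie in $B_R$, then for every $P$,
$$\tfrac n2\big(\ell(P^*)-\ell(P)\big)\le\log M+n\log m_g\le\log M-\tfrac n2H^2(P,P^*)+C.$$
On this event $\Xi\le\frac2n(\log(1+M)+C)$, and Jensen's inequality gives the required bound. The complementary event has probability at most $n^{-9}$. Its contribution is negligible because $\Xi\le C+\frac1{2n}\sum_i\|Y_i\|^2$ by Lemma 4(i). ∎

Let $h(t)$ be the average of $e^{tv_1}$ over $v$ in the unit sphere. This function is increasing on $[0,\infty)$, and Laplace's method gives
$$h(t)\asymp e^t(1+t)^{-(d-1)/2},\qquad t\ge0.\tag{10}$$

**Lemma 4.** *(i) $q\ge c\varphi$.*

*(ii) $\mathbb P(\|X\|\ge r)\le C(1+r)^{d-1}e^{-\kappa r^2/2}$ for all $r\ge0$.*

*(iii) If $K\le1$, then for every $y$ the measure*
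$$d\nu_y=\min\big\{e^{\langle x,y\rangle},(1+\|y\|)^{10}\big\}\,e^{-\|x\|^2}\,dP^*$$
*has mass at least $c$.*

**Proof.** For (i), Jensen's inequality gives $q(y)/\varphi(y)=\mathbb Ee^{\langle X,y\rangle-\|X\|^2/2}\ge e^{-dK^2/2}$.

For (ii), average the subgaussian inequality over the sphere $\|v\|=\kappa r$. This gives $\mathbb Eh(\kappa r\|X\|)\le e^{\kappa r^2/2}$. Then apply Markov's inequality and (10).

For (iii), put $V=\langle X,y\rangle$ and $E=\{e^V>(1+\|y\|)^{10}\}$. If $\mathbb E[V1_E]\le1$, then
$$\mathbb E\min\{V,10\log(1+\|y\|)\}\ge\mathbb E[V1_{E^c}]\ge-1,$$
and Jensen's inequality gives the claim. Otherwise, Cauchy–Schwarz gives $\mathbb P(E)\ge\|y\|^{-2}$. By Hölder's inequality and (ii),
$$\mathbb P(E)^5\le\mathbb E\big[1_Ee^{-\|X\|^2}\big]\,\big(\mathbb Ee^{\|X\|^2/4}\big)^4\le C\,\mathbb E\big[1_Ee^{-\|X\|^2}\big].$$
The mass of $\nu_y$ is then at least $c(1+\|y\|)^{10}\|y\|^{-10}\ge c$. ∎

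The case $k=2$ of part (ii) below is a weighted form of the $\chi^2$-information bound of [BJPR22].

**Lemma 5.** *Let $s$ be as in Step 2.*

*(i) For every bounded Borel set $A$, $\;\mathbb E\int_As^2\,dP^*\le e^{\operatorname{diam}(A)^2}/n$.*

*(ii) If $K<1$, there is $m\in(2,3)$, depending only on $K$, such that*
$$\mathbb E\int(1+\|x\|)^2|s|^k\,dP^*\le Cn^{-k/2}\qquad\text{for }k\in\{2,m\}.$$

**Proof.** Let $v_k(x)=\int\varphi(y-x)^kq(y)^{1-k}\,dy$. This is the $k$th moment of $\varphi(Y_1-x)/q(Y_1)$, a variable of mean one. Hence $\mathbb Es(x)^2\le v_2(x)/n$. For $m\in(2,3)$ we have $v_2\le v_m$, and the Marcinkiewicz–Zygmund inequality gives $\mathbb E|s(x)|^m\le Cn^{-m/2}v_m(x)$.

For (i), we may assume that $p=P^*(A)>0$. By Jensen's inequality,
$$\frac1{q(y)}\le p^{-2}\int_A\frac{dP^*(x')}{\varphi(y-x')}.$$
Since $\int\varphi(y-x)^2\varphi(y-x')^{-1}\,dy=e^{\|x-x'\|^2}$, it follows that $\int_Av_2\,dP^*\le e^{\operatorname{diam}(A)^2}$.

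For (ii), choose $\vartheta\in(0,1)$ with $1+\vartheta<\kappa$. Then choose $m\in(2,3)$ with
$$\kappa(\vartheta+2-m)>\vartheta(1+\vartheta).$$
Let $A$ be a unit cube of mass $p>0$, and let $x\in A$. We have both $q(x+z)\ge c\varphi(x+z)$ and $q(x+z)\ge cp\,\varphi(z)e^{-\sqrt d\|z\|}$. Using these bounds with exponents $\vartheta$ and $m-1-\vartheta$ respectively gives
$$v_m(x)\le Cp^{\vartheta+1-m}\int\varphi(z)\,e^{\vartheta\|x\|^2/2+\vartheta\langle x,z\rangle+C\|z\|}\,dz\le Cp^{\vartheta+1-m}e^{\vartheta(1+\vartheta)\|x\|^2/2+C\|x\|}.$$
Let $x_A$ be the center of $A$. Lemma 4(ii) gives $p\le Ce^{-\kappa\|x_A\|^2/2+C\|x_A\|}$. By the choice of $m$,
$$\int_A(1+\|x\|)^2v_m\,dP^*\le Ce^{-c\|x_A\|^2}.$$
Summing over a tiling of $\mathbb R^d$ by unit cubes completes the proof. ∎
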